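# Deciding the Quantitative μ-Calculus on Countable Concurrent Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a concurrent game, two players select randomized moves at the same time. A formula of the quantitative μ-calculus assigns a number to each state, for instance the probability of winning for an ω-regular goal. Game metrics compare two states with respect to all formulas. We study the dual problem of comparing formulas with respect to all states of all games.

We solve this problem for two-player concurrent game structures that are countable and finitely branching. For any finite list of formulas with rational constants, with arbitrary nesting of fixpoints, the closure of the set of value vectors is a computable finite union of polytopes. Hence implication, equivalence, and satisfiability above a strict threshold are decidable, and the supremum of the difference of two formulas is a computable algebraic number. For alternation-free formulas the answers are the same over finite structures, while one alternation suffices to separate finite from countable structures. Concurrency is essential: over turn-based structures, the supremum of a formula cannot even be approximated.

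## 1. Introduction

A concurrent game is played in rounds. In each round two players pick moves independently, possibly at random, and the pair of moves determines the distribution of the next state. Goals are specified in the quantitative μ-calculus $q\mu$ [8, 15, 18], whose formulas take values in $[0,1]$ and express, among other things, the optimal probability of achieving any ω-regular goal.

De Alfaro, Majumdar, Raman and Stoelinga [9] proved that this calculus, equipped with constant shifts, characterizes their a priori game metric: the distance between states $s$ and $s'$ is $\sup_\varphi|\varphi(s)-\varphi(s')|$. They also showed how to compute this distance to any precision, and further algorithms appear in [2]. These results tell us when one system may replace another. To know when one *specification* may replace another, we need the dual quantity

$$\sup_{\mathcal G,\,s}\ |\varphi(s)-\psi(s)|,$$

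where the supremum ranges over all games and their states. Its kernel is the equivalence of formulas, and the kernel of its directed version is implication.

For two-valued logics the corresponding problems are well understood. Satisfiability is decidable for the μ-calculus [22], for its alternating-time version [21], and for μ-calculi whose modalities test inequalities on one-step probabilities [5, 14]. There are also decision procedures for real-valued modal logics with shifts and without fixpoints [11]. Logics that refer to the probability of an unbounded behavior are harder: satisfiability of PCTL is undecidable [4]. To our knowledge, no decision procedure was known for implication in a μ-calculus that combines expectations with unrestricted fixpoints.

We give such a procedure for the full calculus of [9], with rational constants, over countable, finitely branching, two-player concurrent structures. We compute the closure of the set of vectors $(\varphi_1(s),\dots,\varphi_l(s))$ and show that it is a finite union of polytopes. For alternation-free formulas, we prove that this set does not change if only finite structures are allowed. With alternation it can change, and we leave the full calculus over finite structures open.

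The difficulty is that a formula passes a real threshold to each successor state, so a tableau has a continuum of nodes. Our approach comes from the feature that distinguishes the a priori metric from the a posteriori one: a player may use a different move for each valuation. Two requirements on the same player therefore never have to share a distribution. Only a requirement on player 1 and a requirement on player 2 must meet. The search for a model thus becomes a parity game on *pairs* of thresholds, that is, on points of the unit square. We prove that the winning regions of such games are polygons with an explicitly bounded number of sides. The bound makes nested fixpoints definable in the theory of the reals.

Three ingredients have precedents. Replacing expectations by announced thresholds is Martin's device [17]. The two-valued analogue of the reduction to pairs is the modal rule of monotone modal logic, which Hausmann and Schröder apply to fixpoint logics in [13]. Brenguier and Forejt [1] proved that Pareto curves of two-objective stopping games are polygons, and obtained decidability from the uniqueness of the solution of their equations. Our equations have many solutions, and our proof of the polygon property is different.

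## 2. Games and Goals

A *valuation* over a set $S$ is a function $S\to[0,1]$. We write $r\oplus c=\min(1,r+c)$ and $r\ominus c=\max(0,r-c)$. Operations and inequalities on valuations and vectors are pointwise.

### 2.1. Game Structures

A *game structure* consists of:

- a countable set $S$ of states;
- a valuation $[p]$ for each observation variable $p$;
- finite nonempty sets $\Gamma_1(s),\Gamma_2(s)$ of moves at each state $s$;
- a finitely supported distribution $\delta(s,a_1,a_2)$ over $S$ for each state and pair of moves.

The structure is *finite* if $S$ is finite, as in [9]. It is *turn-based* if at each state one of the players has a single move.

A *mixed move* is a distribution over moves, and $\delta$ extends bilinearly to mixed moves. We write $\mathbb E_s^{x_1,x_2}(k)$ for the expectation of a valuation $k$ under $\delta(s,x_1,x_2)$. Let

$$\mathrm{Pre}_1(k)(s)=\max_{x_1}\min_{x_2}\mathbb E_s^{x_1,x_2}(k),$$

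and define $\mathrm{Pre}_2$ symmetrically. The minimax theorem gives $1-\mathrm{Pre}_1(k)=\mathrm{Pre}_2(1-k)$.

### 2.2. Quantitative μ-calculus

Formulas are generated by

$$\varphi::=c\mid p\mid Z\mid\neg\varphi\mid\varphi\vee\varphi\mid\varphi\wedge\varphi\mid\varphi\oplus c\mid\varphi\ominus c\mid\mathrm{pre}_1\varphi\mid\mathrm{pre}_2\varphi\mid\mu Z.\varphi\mid\nu Z.\varphi .$$

Constants $c\in[0,1]$ are rational, and each calculus variable $Z$ occurs under an even number of negations within its binder. The valuation $[\![\varphi]\!]$ is defined by reading $\neg$ as subtraction from 1, $\vee$ and $\wedge$ as maximum and minimum, $\mathrm{pre}_i$ as $\mathrm{Pre}_i$, and $\mu,\nu$ as least and greatest fixpoints.

By duality, we assume that negation occurs only in *literals* $p,\neg p$. We also assume that no calculus variable is bound twice. Each bound variable receives a positive *priority*, odd for $\mu$ and even for $\nu$, that exceeds the priorities of the variables bound in its body. All other formulas have priority 0.

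### 2.3. The Evaluation Game

In a parity game, the first player wins an infinite play if the largest priority seen infinitely often is even. We use the following classical facts, valid on arbitrary graphs with finitely many priorities [10, 12, 23]. Parity games are determined. Each player has one memoryless strategy that wins from all of that player's winning positions. The first player's winning region is the nested fixpoint of the controllable predecessor operator, with greatest fixpoints for even priorities, least fixpoints for odd ones, and higher priorities outermost.

The *evaluation game* of a structure is a parity game between Verifier, the first player, and Refuter. A position $(s,\psi,r)$ consists of a state, a subformula and a real *threshold*, and has the priority of $\psi$. Verifier wins at once if $r\le0$ and loses at once if $r>1$. Otherwise the rules are as follows.

- At a constant or literal, Verifier wins exactly when $r$ is at most its value at $s$.
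- At a disjunction Verifier chooses a disjunct, and at a conjunction Refuter chooses a conjunct.
- From $\psi'\oplus c$ the play moves to $(s,\psi',r-c)$, and from $\psi'\ominus c$ to $(s,\psi',r+c)$.
- From a fixpoint formula or its variable, the play moves to the body.
- At $\mathrm{pre}_i\psi'$, Verifier chooses a mixed move of player $i$ and a valuation $k$ whose expectation is at least $r$ against every move of the opponent. Refuter chooses a state $s'$ that has positive probability against some move of the opponent. The play moves to $(s',\psi',k(s'))$.

**Lemma 2.1.** *Let $\varphi$ be closed. If $r<[\![\varphi]\!](s)$, then Verifier wins from $(s,\varphi,r)$. If Verifier wins from $(s,\varphi,r)$, then $r\le[\![\varphi]\!](s)$.*

*Proof.* Each rule defines a monotone operator on subsets of $S\times(0,1]$. It returns the pairs from which Verifier can force the next position to be an immediate win or to lie in the corresponding argument. By the game semantics of fixpoints [10, 12], Verifier's winning set for $\varphi$ is obtained by evaluating $\varphi$ with these operators.

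The operators preserve the complete lattice of sets that are downward closed in $r$. For such a set $A$, let $\alpha(A)(s)=\sup\{r:(s,r)\in A\}$, with $\sup\emptyset=0$. We claim that $\alpha$ turns each operator into the corresponding operation on valuations. Only $\mathrm{pre}_i$ needs an argument. If Verifier can force $A$ from $(s,r)$ using $k$, then $k\le\alpha(A)$ on the states Refuter can choose, so $r\le\mathrm{Pre}_i(\alpha(A))(s)$. If $r<\mathrm{Pre}_i(\alpha(A))(s)$, Verifier can force $A$ using an optimal mixed move and $k=\alpha(A)\ominus\varepsilon$, for small $\varepsilon>0$.

The map $\alpha$ sends arbitrary unions to suprema and arbitrary intersections to infima. By transfinite iteration, it commutes with least and greatest fixpoints. ∎

## 3. Planar Games

Let $I=[0,1]^2$. For $X\subseteq I$, let $\mathrm{dc}(X)$ be the set of points of $I$ that are $\le$ some point of the convex hull of $X$. A subset of $I$ is *described* by a family of lines if membership depends only on the position of a point with respect to each line: on it, on one side, or on the other. A set is *polygonal* if it is described by finitely many lines.

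**Definition 3.1.** A *planar game* has an integer $N\ge1$ and a finite set $Q$ of *controls*, each with a priority and a finite set of *options*. An option $o$ has a polygonal *guard* $G_o\subseteq I$ and a finite set of *branches* $(A,q')$. Here $q'\in Q$, and $A$ is an affine map with $A(G_o)\subseteq I$, of one of two kinds:

- a *translation* by a vector of $\frac1N\mathbb Z^2$;
- a *collapse*, which depends on at most one coordinate of its argument and is nondecreasing in it.

The players are Builder and Spoiler. A round from $(q,z)\in Q\times I$ has four steps.

1. Builder chooses a finite set $P\subseteq I$ with $z\in\mathrm{dc}(P)$.
2. Spoiler chooses $u\in P$.
3. Builder chooses an option of $q$ whose guard contains $u$.
4. Spoiler chooses one of its branches $(A,q')$. The next round starts from $(q',A(u))$.

A player who cannot move loses. Infinite plays are decided by the parity condition, with Builder as the first player.

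Let $W_q$ be the set of $z$ such that Builder wins from $(q,z)$. The points from which Builder wins at step 3 form the set $\Phi_q(W)$, where

$$\Phi_q(X)=\bigcup_{o\text{ option of }q}\Big(G_o\cap\bigcap_{(A,q')\text{ branch of }o}A^{-1}(X_{q'})\Big).$$

We have $W_q=\mathrm{dc}(\Phi_q(W))$. In particular, $W_q$ is convex and downward closed in $I$.

### 3.1. The Shape of Winning Regions

We first consider a game in which every branch is a translation.

Let $a_q$ be the supremum of the first coordinates of points of $W_q$, or 0 if $W_q$ is empty. For $0<x<a_q$, let $h_q(x)=\sup\{y:(x,y)\in W_q\}$. This function is concave, continuous and nonincreasing.

We superimpose the cells of the grid of mesh $1/N$. Let $C=(0,1/N)^2$ and $T=\{0,\frac1N,\dots,\frac{N-1}N\}^2$. Each pair $(q,t)\in Q\times T$ gives a *curve*

$$h_{q,t}(x)=h_q(x+t_1)-t_2,\qquad\text{defined for }0<x<1/N\text{ with }x+t_1<a_q .$$

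There are $n=|Q|N^2$ curves. Fix a family of lines describing all guards. Let $\Lambda$ consist of the translates of these lines by $-t$, for $t\in T$, together with the lines $y=0$ and $y=1/N$.

Let $J\subseteq(0,1/N)$ be an open interval containing no point $a_q-t_1$. A set $F$ of curves is *isolated on $J$* if its members are defined on $J$, their graphs over $J$ lie in $C$, and these graphs meet no line of $\Lambda$ and no curve outside $F$.

**Lemma 3.2.** *If $F$ is nonempty and isolated on $J$, then $H=\max_{h\in F}h$ is convex on $J$.*

*Proof.* Suppose that $H$ rises above its chord over an interval $[\alpha,\beta]\subseteq J$. The convex hull of its graph over $[\alpha,\beta]$ is compact and has an extreme point strictly above the chord. Exposed points are dense among extreme points [20, Theorem 18.6], so it has an exposed point $z_0=(x_0,H(x_0))$ strictly above the chord. Thus $\alpha<x_0<\beta$, and there is an affine function $\ell$ with $\ell(x_0)=H(x_0)$ and $H<\ell$ elsewhere on $[\alpha,\beta]$. Put $g(x,y)=y-\ell(x)$.

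Call a pair $(q,t)$ *critical* if $h_{q,t}(x_0)=H(x_0)$, *good* if $h_{q,t}(x_0)>H(x_0)$, and *bad* if $h_{q,t}(x_0)$ is smaller or undefined. There is a critical pair, and by isolation the curve of every critical pair belongs to $F$. Hence $\ell$ supports a nonincreasing concave function at an interior point. Its slope is therefore at most 0, and $g$ is nondecreasing in both coordinates.

Choose an open disc $U\subseteq C$ around $z_0$ that meets no line of $\Lambda$. Make it small enough that $U+t\subseteq W_q$ for good pairs and $(U+t)\cap W_q=\emptyset$ for bad pairs. For a critical pair, $z_0$ is a strict local maximum of $g$ on the compact convex set $\overline{W_q}-t$, so it is the unique global maximum. By compactness there is $\eta>0$ such that, for all critical pairs,

$$u+t\in W_q\ \text{ and }\ g(u)>-\eta\quad\Longrightarrow\quad u\in U.\tag{1}$$

For $t\in T$, each guard contains $U+t$ or is disjoint from it. If it contains $U+t$ and its option has a branch translating by $t'$, then $U+t+t'\subseteq I$, so $t+t'\in T$. We can thus define a finite parity game on $Q\times T$. At a critical pair $(q,t)$, Builder chooses an option of $q$ whose guard contains $U+t$. Spoiler chooses a branch, and the play moves to the corresponding pair $(q',t+t')$. Builder wins on reaching a good pair and loses on reaching a bad one. Priorities are those of the controls.

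Fix a critical pair $(q_0,t_0)$. One of the players wins the finite game from it.

Suppose Builder wins. Then Builder wins the planar game from $(q_0,u+t_0)$ for every $u\in U$. It suffices to take for $P$ the singleton of the current point and to copy the finite strategy, switching to a winning strategy if a good pair is reached. This is impossible, since the points directly above $z_0+t_0$ are not in $W_{q_0}$.

Suppose Spoiler wins. We show that Spoiler wins the planar game from $(q_0,u+t_0)$ whenever $g(u)>-\eta$. Let the current position be $(q,u+t)$, with $(q,t)$ critical and $g(u)>-\eta$. As $g$ is affine and nondecreasing, Builder's set $P$ contains a point $u'+t$ with $g(u')>-\eta$. Spoiler chooses it. If this point is outside $\Phi_q(W)$, Spoiler switches to a winning strategy. Otherwise it is in $W_q$, and $u'\in U$ by (1). Builder's option is then legal in the finite game, and Spoiler answers with the finite strategy.

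The next position is $(q',u'+t+t')$, and the pair $(q',t+t')$ is not good. If it is bad, the position is winning for Spoiler. If it is critical, Spoiler continues in the same way. A play that remains critical forever follows the finite winning strategy, so Spoiler wins it. Hence points slightly below $z_0+t_0$ are not in $W_{q_0}$, which is again impossible. ∎

**Lemma 3.3.** *If $F$ is isolated on $J$, then finitely many points cut $J$ into at most $(2n+1)^{|F|}$ open intervals on each of which every curve of $F$ is affine.*

*Proof.* We use induction on $|F|$; the empty case is trivial. By Lemma 3.2, for $h\in F$ the function $H-h$ is convex and nonnegative. Its zero set is therefore an interval, possibly empty. Cut $J$ at the endpoints of these zero sets, obtaining at most $2n+1$ open intervals.

On each of them, every curve of $F$ either equals $H$ or lies strictly below it, and at least one equals $H$. Those equal to $H$ are both concave and convex, hence affine. The others form a smaller isolated set, to which the induction hypothesis applies. ∎

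We now return to arbitrary planar games.

**Theorem 3.4.** *Consider a planar game with $b$ branches in total, whose guards are described by a common family of $m\ge1$ lines. Let $n=|Q|N^2$. Every $W_q$ is described by at most $\kappa m$ lines, where $\kappa=24(b+1)(2n+1)^{n+3}$.*

*Proof.* Delete each collapse branch $(A,q')$ and intersect the guard of its option with $A^{-1}(W_{q'})$. The winning regions do not change. Indeed, a winning strategy of the original game respects the new guards, and a winning strategy of the new game can be continued with a winning strategy whenever a deleted branch is taken.

Since $W_{q'}$ is downward closed, each such intersection restricts the guard by an upper bound, strict or not, on one coordinate. We obtain a game with translations only, whose guards are described by $m'\le m+b$ lines. For this game, $|\Lambda|\le m'n+2$.

Cut $(0,1/N)$ at the points $a_q-t_1$ and at the vertical lines of $\Lambda$. A concave function agrees with an affine one on an interval or in at most two points. Thus two more cuts for each curve and line ensure that, on each remaining open interval, the curve lies on the line or avoids it. The number of intervals is at most

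$$1+n+(2n+1)|\Lambda|\le(m'+1)(2n+1)^2 .$$

On such an interval $J$, let $F$ be the set of curves that are defined, lie in $C$, and avoid $\Lambda$. Every other defined curve lies on a line of $\Lambda$ or outside $\overline C$. So $F$ is isolated, and Lemma 3.3 applies. Whenever $h_q$ is defined on $J+t_1$, there is $t_2$ such that $h_{q,t}$ belongs to $F$ or lies on a line of $\Lambda$. Summing over the $N$ values of $t_1$, we find that $h_q$ has at most $L=(m'+1)(2n+1)^{n+3}$ affine pieces.

Therefore $\overline{W_q}$ is empty or a possibly degenerate polygon with at most $L+3$ sides. The convex set $W_q$ contains the relative interior of this polygon and meets each side in an interval. Three lines per side describe it, and $3(L+3)\le12L\le\kappa m$. ∎

### 3.2. Computation

The bound of Theorem 3.4 does not depend on the coefficients of the lines. We can therefore apply it when the guards involve unknown sets.

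**Theorem 3.5.** *Given a planar game whose guards are described by rational lines, one can compute in elementary time first-order definitions of the sets $W_q$ in $(\mathbb R,+,\cdot,0,1,\le)$.*

*Proof.* Let the priorities be $0,\dots,d$, and let $m,b,\kappa$ be as in Theorem 3.4. For $-1\le k\le d$, let $X$ be a family of subsets of $I$ indexed by the controls of priority above $k$. Consider the game on the remaining controls in which each branch $(A,q')$ to a control of priority above $k$ is deleted, and the guard of its option is intersected with $A^{-1}(X_{q'})$. Let $\mathrm{Sol}_k(X)$ be its family of winning regions. Then $\mathrm{Sol}_{-1}(X)$ is the empty family, and $\mathrm{Sol}_d=W$.

The fixpoint characterization of parity games gives $\mathrm{Sol}_k(X)=(Y^*,\mathrm{Sol}_{k-1}(X,Y^*))$. Here $Y^*$ is the greatest fixpoint if $k$ is even, and the least fixpoint if $k$ is odd, of

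$$Y\ \longmapsto\ \Big(\mathrm{dc}\big(\Phi_q(X,Y,\mathrm{Sol}_{k-1}(X,Y))\big)\Big)_{q\text{ of priority }k}.\tag{2}$$

Put $m_d=0$ and $m_{k-1}=\kappa(m+bm_k)$, so that $m_{k-1}\ge m_k$. If each member of $X$ is described by $m_k$ lines, Theorem 3.4 shows that each member of $\mathrm{Sol}_k(X)$ is described by $m_{k-1}$ lines. Consequently, $Y^*$ is also the greatest or least fixpoint of (2) *among the families whose members are described by $m_{k-1}$ lines*.

A set described by $j$ lines is coded by $j$ affine functions and one bit for each of the $3^j$ sign vectors. Membership and inclusion are first-order in the codes. The operator $\Phi_q$ is first-order, and so is $\mathrm{dc}$, because convex combinations of three points suffice in the plane.

By induction on $k$, the graph of $\mathrm{Sol}_k$ on codes with $m_k$ lines is definable. The formula states that $Y^*$ is a fixpoint of (2) and compares it with every coded fixpoint. It uses the formula for $k-1$ a constant number of times. All the numbers $m_k$ are elementary in the size of the game, and the claim follows. ∎

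## 4. Comparing Formulas

For closed formulas $\varphi_1,\dots,\varphi_l$, let $\mathrm{Val}(\varphi_1,\dots,\varphi_l)$ be the closure of the set of vectors

$$\big([\![\varphi_1]\!](s),\dots,[\![\varphi_l]\!](s)\big),$$

where $s$ ranges over the states of all game structures. Define $\mathrm{Val}_{\mathrm{fin}}$ in the same way, using only finite structures. We first compute $\mathrm{Val}$, and then compare the two sets.

Let $\mathit{Sub}$ consist of the constant 0 and the subformulas of the normal forms of all $\varphi_j$ and $\neg\varphi_j$, with bound variables renamed apart. Let $N$ be a common denominator of the constants.

### 4.1. Countable Structures

**Requests and plans.** A *request* $(\chi,u)$ is a tuple $\chi$ of formulas of $\mathit{Sub}$ with a tuple $u$ of thresholds in $[0,1]$ of the same length. Its indices are called *tokens*. A *plan* selects a disjunct for each triple consisting of a token $j$, a disjunction, and an offset $t\in\frac1N\mathbb Z\cap[-1,1]$.

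A *local play* of token $j$ starts at $(\chi_j,u_j)$ and follows the rules of the evaluation game, with the state omitted. A disjunction with threshold $u_j+t$ is resolved by the plan, and conjunctions are resolved arbitrarily. The play stops at a threshold outside $(0,1]$, at a constant or literal, or at a formula $\mathrm{pre}_i\psi$. The plan is *sound* at $u$ if:

- **(S1)** every threshold reached is at most 1, and every threshold reached at a constant $c$ is at most $c$;
- **(S2)** if local plays of any tokens reach $(p,r)$ and $(\neg p,r')$, then $r+r'\le1$;
- **(S3)** every infinite local play satisfies the parity condition.

A local play of token $j$ that stops at $(\mathrm{pre}_i\psi,u_j+t)$, with $u_j+t\in(0,1]$, gives an *exit of player $i$*. The exit records $i$, the token $j$, the formula $\psi$, the offset $t$, and the largest priority of the local play. Its threshold is $u_j+t$. Each player also has an *idle* exit, with formula 0, threshold 0, and no token.

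A *branch* consists of one exit of each player. We list it as $(e_1,e_2)$, putting the smaller token first if the exits have distinct tokens, and player 1 first otherwise. The branch *leads to* $(\psi,A(u))$, where $\psi$ is the pair of its formulas and $A(u)$ is the pair of its thresholds.

**The request game.** From a request, Builder chooses a sound plan, and loses if there is none. Spoiler chooses a branch, leading to some $(\psi,z)$. Builder chooses a finite $P\subseteq I$ with $z\in\mathrm{dc}(P)$, and Spoiler chooses $u'\in P$. The play continues from the two-token request $(\psi,u')$.

A *trace* of an infinite play selects a non-idle exit from each branch, so that whenever $e_j$ is selected from one branch, the exit selected from the next has token $j$. Builder wins if the priorities on every trace satisfy the parity condition. This condition is independent of finite prefixes: the formula 0 has no exits, so a trace of a suffix extends uniquely backwards.

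**Lemma 4.1.** *Builder wins from $(\chi,u)$ if and only if some game structure has a state $s$ such that Verifier wins from $(s,\chi_j,u_j)$ for every $j$.*

*Proof.* Suppose that such a state exists, and fix a memoryless strategy for Verifier that wins from all winning positions. Builder maintains a state $s$ with the stated property for the current request, and chooses a plan that copies Verifier's strategy at $s$. All local plays follow that strategy, so the plan is sound. In particular, (S2) follows from $r\le[p](s)$ and $r'\le1-[p](s)$.

Let Spoiler choose $(e_1,e_2)$. For each non-idle $e_j$, Verifier's strategy supplies a mixed move and a valuation $k_j$. For an idle $e_j$, take any move of its player and $k_j=0$. The two moves belong to different players, so together they determine a distribution. Under it, the expectation of each $k_j$ is at least the threshold of $e_j$. Builder may thus choose

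$$P=\{(k_1(s'),k_2(s')):s'\text{ is in the support of this distribution}\}.$$

After Spoiler chooses a point, Builder replaces $s$ by a corresponding $s'$. The invariant is preserved. Each trace, with its local plays filled in, follows Verifier's strategy from a winning position. Hence Builder wins.

Conversely, a winning strategy of Builder unfolds into a finitely branching tree. Each *node* carries a request and a sound plan. For each branch, Builder's set $P$ gives a distribution over child nodes whose mean threshold vector is at least that of the branch.

We turn this tree into a game structure. A state is a node together with the branch, if any, by which it was entered. The moves of player $i$ are the exits of player $i$. A pair of moves is then a branch, and $\delta$ is the associated distribution. Let $[p]$ be the largest positive threshold with which a local play reaches $p$, or 0 if there is none.

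Verifier keeps track of a token and follows the plan of the current node. By soundness, Verifier wins if the evaluation play ends at this node or stays there forever. Otherwise the play reaches a formula $\mathrm{pre}_i\psi$ and determines an exit $e$. Verifier chooses the pure move $e$. At a successor entered by a branch in which $e$ is listed as $e_j$, the valuation $k$ is the $j$th threshold of that successor, and the token to track becomes $j$. Elsewhere $k$ is 0. This choice is legal by the inequality on means. An evaluation play that takes infinitely many exits follows a trace, so Verifier wins it too. ∎

For a pair $\psi\in\mathit{Sub}^2$, let $W_\psi$ be the set of $z$ such that Builder wins after a branch leading to $(\psi,z)$. For a tuple $\chi$, a plan $\pi$ and a family $X=(X_\psi)$, let $\Phi_{\chi,\pi}(X)$ be the set of $u$ at which $\pi$ is sound and every branch leads into $X$. Builder wins from $(\chi,u)$ exactly when $u$ belongs to

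$$V_\chi=\bigcup_\pi\Phi_{\chi,\pi}(W).\tag{3}$$

For pairs, $W_\psi=\mathrm{dc}(V_\psi)$.

**Theorem 4.2.** *For all closed formulas $\varphi_1,\dots,\varphi_l$, the set $\mathrm{Val}(\varphi_1,\dots,\varphi_l)$ is a finite union of convex polytopes. A quantifier-free definition of it by polynomial inequalities with integer coefficients can be computed in elementary time.*

*Proof.* For a fixed plan, soundness and the set of exits are constant on each cell of the arrangement of hyperplanes $u_j+u_{j'}\in\frac1N\mathbb Z$, where $j=j'$ is allowed. On each cell they can be computed by inspecting the finite graph of local plays.

The plays with a losing trace form an ω-regular language over the finite alphabet of branches, since an automaton can guess the trace. Hence we can compute a deterministic parity automaton for Builder's winning condition [12].

The product of the two-token request game with this automaton is a planar game. A control is a pair of formulas with an automaton state. An option is a plan with a set of exits, and its guard is the set of points at which the plan is sound and has those exits. A branch whose exits have tokens 1 and 2 is a translation. Every other branch is a collapse. By Theorems 3.4 and 3.5, the sets $W_\psi$ are polygonal and effectively definable. By (3), each $V_\chi$ is a finite Boolean combination of half-spaces, and is effectively definable.

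Take $\chi=(\varphi_1,\dots,\varphi_l,\neg\varphi_1,\dots,\neg\varphi_l)$. By Lemmas 2.1 and 4.1, a state with value vector $v$ gives $(v,1-v)\ominus\varepsilon\in V_\chi$ for every $\varepsilon>0$. Conversely, each $u\in V_\chi$ satisfies $u\le(v,1-v)$ for the value vector $v$ of some state. Therefore

$$\mathrm{Val}(\varphi_1,\dots,\varphi_l)=\{v:(v,1-v)\in\overline{V_\chi}\}.$$

This set is a compact finite Boolean combination of half-spaces, hence a finite union of polytopes. Closure is first-order definable, and quantifier elimination over the reals takes elementary time [6]. ∎

**Corollary 4.3.** *Over countable, finitely branching, two-player concurrent structures, and for closed formulas $\varphi,\psi$ with rational constants:*

1. *it is decidable whether $[\![\varphi]\!]\le[\![\psi]\!]$ in every structure, and whether $[\![\varphi]\!]=[\![\psi]\!]$ in every structure;*
2. *given a rational $r$, it is decidable whether $[\![\varphi]\!](s)>r$ at some state of some structure;*
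3. *the suprema of $[\![\varphi]\!]$, of $[\![\varphi]\!]-[\![\psi]\!]$ and of $|[\![\varphi]\!]-[\![\psi]\!]|$ are algebraic numbers that can be computed exactly.*

*Proof.* Each statement or number is first-order definable from $\mathrm{Val}(\varphi,\psi)$. ∎

In the examples we use the formulas $p^+=p\ominus\frac12$ and $p^-=(\neg p)\ominus\frac12$. Both are at most $\frac12$, and at any state at most one of them is positive.

**Example 4.4.** The suprema can be irrational. Consider

$$\mu Y.\ \mathrm{pre}_1\big(p^+\wedge(Y\oplus\tfrac18)\big)\wedge\mathrm{pre}_2\,p^- ,$$

and let $r=(\sqrt{17}-1)/16$. Give $Y$ the constant value $r$. Let each player play optimally for that player's conjunct, and let $\theta$ be the resulting probability that $p^+$ is positive. The body has value at most

$$\min\big(\theta(r+\tfrac18),\tfrac{1-\theta}2\big)\le\frac{r+1/8}{2r+5/4}=r .$$

So the formula never exceeds $r$. It equals $r$ at a state with $[p]=1$ that loops with probability $1-2r$ and otherwise moves to an absorbing state with $[p]=0$.

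### 4.2. Finite Structures

Consider the graph on $\mathit{Sub}$ with edges from each formula to its immediate subformulas, and from each calculus variable to its body. We call its strongly connected components simply *components*. A *μ-component* is one that contains a variable bound by $\mu$. The formulas are *alternation-free* if no μ-component contains a variable bound by $\nu$. This property is preserved by negation, and we assume it through Theorem 4.6.

To obtain a finite model, we will slightly lower the thresholds of tokens in μ-components. We cannot do this for the other tokens, because their losses could accumulate forever. The polygon property lets us lower one coordinate while keeping the other exact.

**Closed regions.** Let $K_\psi=\overline{W_\psi}$, a polygon containing the origin. Say that $u'$ *covers* $u$ if $u_j+t>0$ implies $u'_j+t>0$, for all $j$ and all $t\in\frac1N\mathbb Z$. This holds when each $u'_j$ is at least $u_j$ or sufficiently close to $u_j$.

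Suppose that $u'$ covers $u$ and that $\pi$ is sound at $u'$. Then every local play at $u$ is a prefix of a local play at $u'$, apart from the change of thresholds. In particular, every branch at $u$ is a branch at $u'$. It follows that the polygonal set

$$D_{\psi,\pi}=K_\psi\cap\Phi_{\psi,\pi}(K)$$

is downward closed, by taking $u'\ge u$. It is also closed, by letting $u'$ tend to $u$, since the inequalities in (S1) and (S2) are not strict. As $V_\psi\subseteq\bigcup_\pi D_{\psi,\pi}$, compactness gives

$$K_\psi=\mathrm{dc}\Big(\bigcup_\pi D_{\psi,\pi}\Big).\tag{4}$$

**Markings.** We adapt the breakpoint construction of [19]. A *marking* of a pair $\psi$ is a set $M\subseteq\{1,2\}$ of tokens whose formulas lie in μ-components. After a branch, a token is marked if its exit comes from a marked token and its formula is still in the same component.

Put $R^n_{\psi,\emptyset}=K_\psi$ for all $n$. For $M\ne\emptyset$, put $R^0_{\psi,M}=\emptyset$. Let $R^{n+1}_{\psi,M}$ be $\mathrm{dc}$ of the set of points of $K_\psi$ at which some plan is sound and has all its branches, with their new markings, leading into $R^n$. These sets increase with $n$. Their union $R_{\psi,M}$ consists of the points from which Builder can remove all marks in boundedly many rounds while staying in $K$. We have

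$$W_\psi\subseteq R_{\psi,M}\subseteq K_\psi.\tag{5}$$

Indeed, a play in which marks persist forever has a trace confined to a μ-component, and Builder loses it. A winning strategy is finitely branching, so by König's lemma it removes all marks in bounded time.

**Lemma 4.5.** *Let $z\in K_\psi$, let $M$ be a marking of $\psi$ with indicator vector $1_M$, and let $\varepsilon>0$. Then $z\ominus\varepsilon1_M\in R_{\psi,M}$.*

*Proof.* Let $a_\psi$ be the largest first coordinate in $K_\psi$. We use two facts about points $w\in K_\psi$ and $w'\in I$.

- **(a)** If for each $j$ we have $w'_j<w_j$ or $w'_j=0$, then $w'\in W_\psi$. This holds because $W_\psi$ is downward closed and dense in $K_\psi$.
- **(b)** If $w'_1=w_1<a_\psi$, and $w'_2<w_2$ or $w'_2=0$, then $w'\in W_\psi$. To see this, move $w$ slightly towards $(a_\psi,0)$ and apply (a).

The case $M=\emptyset$ is trivial, and (a) settles $M=\{1,2\}$. The two other cases are symmetric, so let $M=\{2\}$. By (b), only $z_1=a_\psi$ remains.

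By (4), the point $(a_\psi,0)$ lies in some $D_{\psi,\pi}$. Token 2 has no exits there, so this point is in $R_{\psi,\{2\}}$. Let $b_\psi=\sup\{y:(a_\psi,y)\in R_{\psi,\{2\}}\}$. We find $\lambda>0$ such that, for every $\psi$ of which $\{2\}$ is a marking,

$$y\le b_\psi+\lambda(a_\psi-x)\qquad\text{for all }(x,y)\in R_{\psi,\{2\}}.\tag{6}$$

By (5), the inequality then extends to $K_\psi$. This gives $z_2\le b_\psi$ and proves the lemma.

Choose $\lambda$ so large that, for all $\psi$, all $\pi$, and $0\le\eta<1/\lambda$:

- $(a_\psi-\eta,y)$ covers $(a_\psi,y')$ whenever $y\ge y'$;
- if $(a_\psi-\eta,y)\in D_{\psi,\pi}$ and $y\ge\lambda\eta$, then $(a_\psi,y-\lambda\eta)\in D_{\psi,\pi}$.

The second requirement can be met because there are finitely many sets $D_{\psi,\pi}$, each compact, downward closed and polygonal. Such a set either stays away from the line $x=a_\psi$, or has an upper boundary that reaches this line along a segment of finite slope.

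We prove (6) for $R^n$ by induction on $n$. The case $n=0$ is empty. Since (6) defines a downward closed half-plane, it suffices for the step to consider a point $(x,y)\in K_\psi$ with a sound plan $\pi$ whose branches lead into $R^n$. This point lies in $D_{\psi,\pi}$. Put $\eta=a_\psi-x$, and suppose that $y-\lambda\eta>b_\psi$. Then $\eta<1/\lambda$. Choose $y'$ strictly between $b_\psi$ and $y-\lambda\eta$, and put

$$u=(a_\psi,y-\lambda\eta),\qquad u'=(a_\psi,y').$$

Both points lie in $D_{\psi,\pi}$. Every branch at $u'$ is also a branch at $u$ and at $(x,y)$. We check that each of them leads from $u'$ into $R$.

- If its new marking is empty, this follows from $u'\in D_{\psi,\pi}$.
- If all its non-idle exits have token 2, apply (a) to $A(u)$ and $A(u')$.
- Otherwise it is a translation by some $t$, leading to a pair $\psi'$ with marking $\{2\}$. If $a_\psi+t_1<a_{\psi'}$, apply (b) to $u+t$ and $u'+t$. If $a_\psi+t_1=a_{\psi'}$, the induction hypothesis at $(x,y)+t$ gives $y+t_2\le b_{\psi'}+\lambda\eta$. Hence $y'+t_2<b_{\psi'}$, and $u'+t\in R_{\psi',\{2\}}$.

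There are finitely many branches, so $u'\in R_{\psi,\{2\}}$. This contradicts $y'>b_\psi$. ∎

**Theorem 4.6.** *If the closed formulas $\varphi_1,\dots,\varphi_l$ are alternation-free, then $\mathrm{Val}_{\mathrm{fin}}(\varphi_1,\dots,\varphi_l)=\mathrm{Val}(\varphi_1,\dots,\varphi_l)$. In particular, for alternation-free formulas Corollary 4.3 holds over finite structures.*

*Proof.* Let $\chi$ be as in the proof of Theorem 4.2, let $u\in V_\chi$, and let $\varepsilon>0$. It suffices to build a finite structure with a state $s$ such that $[\![\chi_j]\!](s)\ge u_j-|\mathit{Sub}|\,\varepsilon$ for all $j$.

For a pair $\psi$, let $M(\psi)$ mark all its tokens that lie in μ-components. For each vertex $v$ of $K_\psi$, fix a finite strategy tree for Builder that starts from $v\ominus\varepsilon1_{M(\psi)}$, plays at least one round, and ends with branches that lead into $K$ with empty marking. Such a tree exists by Lemma 4.5, or by (4) if $M(\psi)$ is empty. We call it an *episode*.

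Add a root node carrying $(\chi,u)$ and a plan whose branches lead into $W$. Consider a branch of the root, or a final branch of an episode, and let it lead to $(\psi,z)$. Write $z$ as a convex combination of vertices of $K_\psi$, and attach to the branch the corresponding mixture of the initial distributions of their episodes. The mean threshold vector of this mixture is at least $z-\varepsilon1_{M(\psi)}$. We say that the tokens of $M(\psi)$ incur a *loss* at this branch.

We have obtained a finite graph of nodes. The construction of Lemma 4.1 turns it into a finite game structure. A trace that incurs a loss leaves its current μ-component by the end of the episode, and never returns to it. So a trace incurs at most $|\mathit{Sub}|$ losses, and the same holds for finite initial parts of traces. Since episodes are finite, no infinite trace remains in a μ-component. Every infinite trace therefore satisfies the parity condition.

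Verifier plays as in Lemma 4.1, but lowers the thresholds of the graph by a reserve, truncating at 0. The reserve starts at $|\mathit{Sub}|\,\varepsilon$ and decreases by $\varepsilon$ at each loss of the tracked token. This decrease compensates for the loss in the mean, so all Verifier's moves are legal. Lower thresholds do not affect soundness. Hence Verifier wins from $(s,\chi_j,u_j-|\mathit{Sub}|\,\varepsilon)$ at the root $s$, and Lemma 2.1 concludes the proof. ∎

## 5. Discussion

We now show that Theorem 4.6 fails with one alternation, and that Theorem 4.2 fails without concurrency. The first example is modelled on the concurrent Büchi games of [7] that require infinite memory.

**Proposition 5.1.** *The formula*

$$\varphi=\nu X.\mu Y.\ \mathrm{pre}_1(p^+\wedge\mathrm{pre}_1X)\ \wedge\ \mathrm{pre}_2\big((p^+\wedge\mathrm{pre}_1Y)\vee p^-\big)$$

*is 0 on every finite structure, and takes values arbitrarily close to $\frac12$ on a countable one.*

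*Proof.* Let $B(X,Y)$ denote the body. In a finite structure, let $f=[\![\varphi]\!]$ and suppose that $\theta=\max f>0$. Let $\theta'$ be the largest value of $f$ below $\theta$, or 0 if there is none, and put $g=\min(f,\theta')$.

Where $f<\theta$, we have $B(f,g)\le B(f,f)=f=g$. Where $f=\theta$, the first conjunct is at least $\theta$, while its argument is nowhere above $\theta$. So player 1 has a mixed move under which $p^+$ is surely positive in the next state. Against this move, the argument of the second conjunct of $B(f,g)$ is surely at most $\theta'$. Thus $B(f,g)\le g$ everywhere. This gives $f=\mu Y.B(f,Y)\le g$, a contradiction.

For the countable structure, take states $s_n,s'_n$ with $[p]=1$, for $n\ge1$. From $s_n$, the game moves with probability $2^{-n}$ to an absorbing state with $[p]=0$, and otherwise to $s'_n$. At $s'_n$, player 1 chooses between $s_n$ and $s_{n+1}$.

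Let $r_n=\frac12\prod_{m\ge n}(1-2^{-m})$. Let $X(s_n)=r_n$, and let $X$ be 0 elsewhere. The first conjunct equals $r_n$ at $s_n$. Hence the value $y$ of $\mu Y.B(X,Y)$ at $s_n$ satisfies

$$y\ge\min\Big(r_n,\ (1-2^{-n})\min(\tfrac12,y)+2^{-n-1}\Big),$$

which forces $y\ge r_n$. So $X\le\mu Y.B(X,Y)$, and $[\![\varphi]\!](s_n)\ge r_n$. Finally, $r_n$ tends to $\frac12$, and $\varphi$ never exceeds $\frac12$. ∎

In a turn-based structure, the player without a choice must meet all requirements with a single move, so the number of tokens is no longer bounded. A short reduction confirms that this obstacle is real. It uses the known idea of simulating a hidden coin by adding two independent choices; see [3].

**Proposition 5.2.** *No algorithm approximates within $\frac18$ the supremum of a given formula over turn-based structures, whether finite or countable. This holds even for formulas in normal form with only least fixpoints.*

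*Proof.* Given a probabilistic finite automaton with rational probabilities, it is undecidable whether it accepts some word with probability above $\frac34$ or no word with probability above $\frac14$, even under the promise that one of these holds [16]. Write its transitions as $\Delta(q,a,e)$, where $a$ is the letter and $e$ is uniform in $\mathbb Z_d$. Let $f_q$ be 1 for accepting states and 0 for the others. Let $\mathrm{acc}_q(w)$ be the probability of accepting $w$ from $q$.

A *symbol* is a pair $(a,c)$ with $c\in\mathbb Z_d$, or an end marker $\#$. For each symbol $\sigma$, take an observation variable $p_\sigma$ and put $\langle\sigma\rangle=(p_\sigma\wedge\bigwedge_{\sigma'\ne\sigma}\neg p_{\sigma'})\ominus\frac12$. At most one of these formulas is positive at a state. Write $\bigcirc\psi$ for $\mathrm{pre}_1\psi\wedge\mathrm{pre}_2\psi$. Let $\varphi$ express the least solution, for the initial state $q_0$, of

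$$Z_q=\bigwedge_{b\in\mathbb Z_d}\bigcirc\Big((\langle\#\rangle\wedge f_q)\vee\bigvee_{(a,c)}\big(\langle a,c\rangle\wedge Z_{\Delta(q,a,b+c)}\big)\Big).$$

We show that the supremum of $\varphi$ is $\frac12\sup_w\mathrm{acc}_{q_0}(w)$.

Given $w$, take the finite Markov chain that displays the letters of $w$, each with an independent uniform $c$, and then $\#$. Backward induction gives $\varphi$ the value $\frac12\mathrm{acc}_{q_0}(w)$ at its initial state.

Conversely, fix one pair of moves at each state of a turn-based structure. In the resulting Markov chain, the expectation is an upper bound for $\bigcirc$. Label each state with the symbol whose formula is positive there, or with $\#$ if there is none. Let $w$ be the random word of letters read after $s$ and before the next $\#$. Let $z_q(s)$ be the expectation of $\frac12\mathrm{acc}_q(w)$, counting 0 if no $\#$ occurs. Bounding the minimum over $b$ by the average shows that the right-hand side at $z$ is at most $z_q$. Hence $[\![\varphi]\!]\le z_{q_0}\le\frac12\sup_w\mathrm{acc}_{q_0}(w)$.

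The supremum is therefore above $\frac38$ or at most $\frac18$, and an approximation within $\frac18$ would tell which. ∎

## 6. Conclusions

Over countable, finitely branching, two-player concurrent structures, implication and equivalence of $q\mu$ formulas with rational constants are decidable, and the distance between two formulas can be computed exactly. For alternation-free formulas, the same procedure answers these questions over finite structures. The proof has two parts: only two requirements need to share a distribution, and the resulting games in the plane have polygonal winning regions of bounded complexity.

We have not settled the full calculus over finite structures. There, our procedure proves only valid implications, but by Proposition 5.1 it misses some. We also do not decide whether a supremum is attained, and we have not determined the exact complexity of the problems.
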